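# A Quantum Vosper Theorem: Elliptic Curves and Magic States of Minimal Doubling

Claude

*Autonomous unpublished manuscript*

**Abstract.** For qudit states of ranks $a$ and $b$, the support of their quantum convolution plays the role of a sumset. If no nontrivial Weyl operator preserves this support, its dimension is at least $a+b$. Under this aperiodicity assumption we determine all cases of equality, for any number of qudits, all ranks, and every discrete beam splitter $U_{s,t}$ in prime dimension $d$. Equality requires a single qudit, $a+b<d$, and $at^2\equiv bs^2 \pmod d$. The input supports are then either sampled spaces of theta functions on one complex elliptic curve, or arithmetic progressions in a stabilizer basis with their endpoints superposed. Consequently, pure states with order-zero doubling constant $2$ exist only when $s^2\equiv t^2$. Up to Clifford unitaries and stabilizer ancillas, they are the wrapped Gaussians and the superpositions of two basis states.

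**Index Terms:** quantum convolution, magic states, inverse sumset theorems, theta functions.

## I. Introduction

The Cauchy–Davenport inequality states that $|S+T|\ge\min\{d,|S|+|T|-1\}$ for nonempty $S,T\subset\mathbb Z_d$ with $d$ prime. Vosper's theorem gives the extremal sets: if $|S|,|T|\ge2$ and $|S+T|=|S|+|T|-1\le d-2$, then $S$ and $T$ are arithmetic progressions with the same difference [1].

Bu, Gu, and Jaffe [2] began a quantum sumset theory based on their convolution $\boxtimes$. They defined Ruzsa divergences and doubling constants of every Rényi order, and proved an inverse theorem for pure states in terms of the magic gap. At order zero, their doubling constant is
$$\delta_{q,0}[\rho]=\operatorname{rank}(\rho\boxtimes\rho)/\operatorname{rank}\rho,$$
the counterpart of $|S+S|/|S|$. States that are diagonal in a common stabilizer basis reproduce classical sumsets. We ask about the other states: *what are the quantum arithmetic progressions?* The answer turns out to involve elliptic curves.

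Goodarzi [3] recently proved the convolutional strong subadditivity and triangle inequality conjectured in [2]. He writes convolution as an entrywise product of kernels, and our identity (3) is that formula at the level of row spaces. In subfactor planar algebras, Jiang, Liu, and Wu [4] characterized sumsets with no growth. Neither work classifies the smallest nontrivial growth.

Our proof passes through products of linear codes, for which Kneser's theorem is due to Mirandola and Zémor [5] and to Beck and Lecouvey [6]. Genus one is known to appear at the next level of growth in three settings:

- points in uniform position, by Fano, Eisenbud, and Harris [7];
- function fields [8];
- codes with $\dim C^2=2\dim C$ for which $C$ and $C^2$ are maximum distance separable, by Couvreur, Tanısalı, and Zémor [9].

These results concern squares and assume general position or an ambient field. We have two different codes and neither assumption. Like [7], [9], we use linear systems of small dimension. We also borrow the symmetric "trio" viewpoint [10] and Hamidoune's use of minimal sets [11].

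For two pure single-qudit states with $s=\pm t$, our problem is a periodic form of the equation expressing $f(x+y)g(x-y)$ as a sum of two products. Its solution by theta functions has a long history [12]–[14], and we make no claim of novelty for that case.

### Summary of main results

In §III we deduce a quantum Kneser inequality from the theorem for codes (Theorem 5).

In §IV we prove the main result, the classification of the aperiodic equality cases (Theorem 7). We then determine the pairs of pure $n$-qudit magic states whose beam-splitter output has Schmidt rank two (Corollary 14).

## II. Preliminary

### A. Quantum convolution of subspaces

Fix a prime $d$ and nonzero $s,t\in\mathbb Z_d$ with $s^2+t^2=1$. This forces $d\ge7$. Put $\mathbf e(z)=\exp(2\pi\sqrt{-1}\,z)$, $\omega=\mathbf e(1/d)$, $V=\mathbb Z_d^n\times\mathbb Z_d^n$, and $N=d^{2n}$. The Weyl operators act on $(\mathbb C^d)^{\otimes n}$ by
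$$(w(p,q)\psi)(j)=\omega^{p\cdot j-p\cdot q/2}\psi(j-q).$$
They satisfy $w(x)w(y)=\omega^{[x,y]/2}w(x+y)$, where $[(p,q),(p',q')]=p\cdot q'-q\cdot p'$.

A *line* is a subgroup of $V$ of order $d$. A subgroup $K$ is *isotropic* if $K\subset K^\perp$. The joint eigenspaces of its Weyl operators are then its *syndrome spaces*.

**Definition 1 (Quantum convolution [2]).** Let $U_{s,t}|i,j\rangle=|si+tj,-ti+sj\rangle$ and $\rho\boxtimes\sigma=\operatorname{Tr}_2[U_{s,t}(\rho\otimes\sigma)U_{s,t}^\dagger]$.

Throughout, $A,B,M$ are the supports of $\rho,\sigma,\rho\boxtimes\sigma$, and $a=\dim A$, $b=\dim B$. Thus
$$M=\operatorname{span}\{u\mapsto\psi(su-tv)\phi(tu+sv):\ \psi\in A,\ \phi\in B,\ v\in\mathbb Z_d^n\}.\tag{1}$$

Every symplectic map $g$ of $V$ is implemented by a *symplectic Clifford unitary*, which conjugates $w(x)$ to $w(gx)$. Applying it to both inputs applies it to the output, because
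$$U_{s,t}^\dagger(w(x)\otimes I)U_{s,t}=w(sx)\otimes w(tx).\tag{2}$$

**Definition 2 (Period).** Let $\operatorname{Per}(A)=\{x\in V:w(x)A=A\}$. The subspace $A$ is *aperiodic* if $\operatorname{Per}(A)=0$.

For one qudit, aperiodic means not spanned by vectors of a single stabilizer basis.

### B. Products of codes

A *code* $C$ is a linear space of complex functions, called *words*, on a finite set. The *weight* of a word is the size of its support. We write $CD$ for the span of pointwise products, and $C^\perp$ for the dual under $\sum_xf(x)g(x)$.

Let $C|_S$ be the restriction to $S$, and $C(S)$ the subcode supported in $S$. Then $(C|_S)^\perp=C^\perp(S)$. Put
$$r(S)=\dim C|_S,\qquad c(S)=\dim C(S)=\dim C-r(S^c),\qquad \lambda(S)=r(S)-c(S).$$
The function $\lambda$ is the same for $C$ and $C^\perp$. It satisfies $\lambda(S)=\lambda(S^c)$ and the *uncrossing inequalities*
$$\lambda(S)+\lambda(S')\ge\lambda(S\cap S')+\lambda(S\cup S'),\qquad \lambda(S)+\lambda(S')\ge\lambda(S\setminus S')+\lambda(S'\setminus S).$$
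The minimal nonempty sets with $\lambda=0$ are the *components*. A function $h$ satisfies $hC\subset C$ exactly when it is constant on each component. A code with one component is *connected*.

**Lemma 3 (Kneser's theorem for codes [5, Theorem 3.3]).** If $C,D\ne0$ and $CD$ is connected, then $\dim CD\ge\dim C+\dim D-1$.

## III. Quantum Kneser Inequality

Let $\mathsf w(x)$ be one of $w(x)$, $w(sx)$, $w(tx)$, $\overline{w(x)}$. Then $\mathsf w(x)\mathsf w(y)=\omega^{\ell[x,y]/2}\mathsf w(x+y)$, with *level* $\ell=1,s^2,t^2,-1$, respectively. For a nonzero subspace $A$, define a code on $V$ by
$$\mathcal C_{\mathsf w}(A)=\{x\mapsto\operatorname{Tr}[\mathsf w(x)F]:\ \operatorname{range}F\subset A\}.$$
It has dimension $d^n\dim A$, and $r(S)=\dim\operatorname{span}\{\mathsf w(x)|_A:x\in S\}$. It is invariant under the operators
$$(R_yf)(x)=\omega^{\ell[y,x]/2}f(x+y),\qquad R_yR_{y'}=\omega^{\ell[y',y]}R_{y'}R_y.$$
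Hence $r,c,\lambda$ are translation invariant. The $R_y$ generate a full $d^n\times d^n$ matrix algebra, so every invariant code has dimension divisible by $d^n$.

Put $C_1=\mathcal C_{w(s\,\cdot)}(A)$ and $C_2=\mathcal C_{w(t\,\cdot)}(B)$. Subscripts on $r,c,\lambda$ indicate the code. Taking matrix elements in (2) gives
$$C_1C_2=\mathcal C_w(M).\tag{3}$$

**Lemma 4 (Subgroups).** Let $C=\mathcal C_{\mathsf w}(A)$, with periods and syndrome spaces defined using $\mathsf w$. Let $K$ be a subgroup of $V$.

(1) If $K$ is not isotropic, then $d$ divides $r(K)$ and $c(K)$.

(2) If $K$ is isotropic, then $r(K)$ counts the syndrome spaces not orthogonal to $A$, and $c(K)$ counts those contained in $A$.

(3) The components of $C$ are the cosets of $\operatorname{Per}(A)^\perp$.

*Proof.* (1) Both $C|_K$ and $C(K)$ carry two invertible operators that commute up to a primitive $d$-th root of unity. Take determinants.

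(2) The operators $\mathsf w(x)$, $x\in K$, have the same span as the syndrome projections, which gives $r(K)$. A word is supported on $K$ exactly when $F$ lies in this span, which gives $c(K)$.

(3) Translations permute the components, so these are the cosets of a subgroup $K$. Multiplication by $\omega^{\ell[\,\cdot\,,y]}$ takes $C$ to $\mathcal C_{\mathsf w}(\mathsf w(y)A)$. Hence $y$ is a period exactly when $y\in K^\perp$. ∎

**Theorem 5 (Quantum Kneser inequality).** Let $K=\operatorname{Per}(M)^\perp$.

(1) If $K$ is not isotropic, in particular if $M$ is aperiodic, then $\dim M\ge a+b$. In case of equality, every period of $M$ is a period of $A$ and $B$.

(2) If $K$ is isotropic, then $M$ is a sum of at least $r_1(K)+r_2(K)-1$ syndrome spaces of $K$.

In particular, for one qudit $\dim M\ge\min\{d,a+b-1\}$. Moreover $\dim M\ge\min\{d,a+b\}$, unless $A$ and $B$ are spanned by vectors of one stabilizer basis.

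*Proof.* By (3) and Lemmas 3 and 4(3),
$$\dim(C_1C_2)|_K\ge r_1(K)+r_2(K)-1.$$
With Lemma 4(2), this proves (2).

If $K$ is not isotropic, all three dimensions are multiples of $d$, so the $-1$ can be dropped. Multiplying by $[V:K]$ gives
$$d^n\dim M\ge[V:K]\,(r_1(K)+r_2(K))\ge d^n(a+b).$$
Equality forces $C_1$ and $C_2$ to split over the cosets of $K$, and Lemma 4(3) completes (1).

If $n=1$ and $\dim M<\min\{d,a+b\}$, then $K$ is a line. By (2), $r_1(K)=a$, $r_2(K)=b$, and $\dim M=a+b-1$. ∎

## IV. Quantum Vosper Theorem

### A. Definition and statement

For $\operatorname{Im}\tau>0$ and $\gamma\in\mathbb C$, let $\Theta_a(\tau,\gamma)$ be the space of entire functions with
$$\theta(z+1)=\theta(z),\qquad\theta(z+\tau)=\mathbf e(-az-\gamma)\,\theta(z).$$
It has dimension $a$, and each nonzero element has $a$ zeros modulo $\mathbb Z+\tau\mathbb Z$. As $\gamma$ varies, one obtains the section spaces of all line bundles of degree $a$ on $\mathbb C/(\mathbb Z+\tau\mathbb Z)$.

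**Definition 6 (Theta spaces and loops).** For $1\le a<d$, $j\in\mathbb Z_d$, $e\in\mathbb Z_d^\times$ and $\alpha\in\mathbb C^\times$, define the $a$-dimensional spaces
$$\mathsf T_a(\tau,\gamma;e)=\Big\{\sum_{u\in\mathbb Z_d}\theta(u/d)\,|eu\rangle:\ \theta\in\Theta_a(\tau,\gamma)\Big\},$$
$$\mathsf L_a(j,\alpha;e)=\operatorname{span}\big\{|j+e\rangle,\dots,|j+(a-1)e\rangle,\ |j\rangle+\alpha|j+ae\rangle\big\}.$$

**Theorem 7 (Quantum Vosper theorem).** For $n$-qudit states $\rho,\sigma$, the following are equivalent.

(1) $M$ is aperiodic and $\dim M=a+b$.

(2) We have $n=1$, $a+b<d$, and
$$at^2\equiv bs^2\pmod d,\tag{4}$$
and one of the following holds:

- (i) $A=\mathsf T_a(\tau,\gamma;s)$ and $B=\mathsf T_b(\tau,\gamma';t)$, with the same $\tau$.
- (ii) After a common symplectic Clifford unitary, $A=\mathsf L_a(j,\alpha;tg)$ and $B=\mathsf L_b(j',\beta;sg)$, with the same $g\ne0$.

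For example, if $d=11$ and $(s,t)=(5,3)$, the ranks $(a,b)$ that occur are exactly $(1,3),(2,6),(4,1),(5,4),(8,2)$.

*Proof that (2) implies (1).* We first show that loops and theta spaces are aperiodic.

The projection onto a loop has nonzero off-diagonal entries only on the pair $\{j,j+ae\}$. A period $(p,q)$ must preserve this pair, so $q=0$. It must also preserve those entries, so $p=0$.

For a theta space we may take $e=1$. If $p\equiv-ma$ with $0\le m<d$, then
$$\langle j|w(p,q)|\psi\rangle=\omega^{pj-pq/2}\theta((j-q)/d)$$
is the value of $\theta(z+j/d)$ at $z=m\tau-q/d$, up to a nonzero factor independent of $j$ and $\theta$. The functions $\theta(z+j/d)$ all lie in one space $\Theta_{ad}(d\tau,\cdot)$, and the $d^2$ points are distinct modulo $\mathbb Z+d\tau\mathbb Z$. So a nonzero word has at most $ad$ zeros. A line $L$ of periods would give $c(L)=a$, and hence a nonzero word with at least $d^2-d+a-1>ad$ zeros.

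In case (i), replace $v$ by $stv$ in (1). Then $M$ is spanned by the samples at $z=u/d$ of
$$\theta(z-t^2v/d)\,\theta'(z+s^2v/d).$$
By (4), these functions lie in $\Theta_{a+b}(\tau,\gamma+\gamma')$ for every $v$. Thus $M\subset\mathsf T_{a+b}(\tau,\gamma+\gamma';1)$.

In case (ii), for suitable $u_0,v_0$,
$$U_{s,t}|j+ktg,\ j'+lsg\rangle=|u_0+(k+l)stg,\ v_0+(ls^2-kt^2)g\rangle.$$
By (4), the terms $(k,l)=(0,0)$ and $(a,b)$ have the same second coordinate. Thus $M\subset\mathsf L_{a+b}(u_0,\alpha\beta;stg)$.

Since $A$ is aperiodic, Theorem 5 shows that both inclusions are equalities. ∎

In §§IV-B to IV-D we assume (1) and prove (2).

### B. Three codes and their connectivity

Put $A_1=A$, $A_2=B$, $A_3=\overline{M^\perp}$, and $a_i=\dim A_i\geq 1$. By orthogonality of the Weyl operators,
$$C_3:=(C_1C_2)^\perp=\mathcal C_{\overline w}(A_3).$$
The levels $(\ell_1,\ell_2,\ell_3)=(s^2,t^2,-1)$ sum to zero, and the dimensions $k_i=\dim C_i=d^na_i$ sum to $N$.

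Call $S$ a *piece of type $l$* if $C_l(S)$ is a nonzero connected code on $S$. Minimal supports of nonzero words are pieces. The union of two intersecting pieces of the same type is a piece.

**Lemma 8 (Symmetry).** Let $\{i,j,l\}=\{1,2,3\}$.

(1) $C_iC_j=C_l^\perp$, and $C_i$ is connected. In particular, $A_i$ is aperiodic.

(2) $r_i(S)\ge2$ when $|S|\ge2$, and nonzero words of $C_i$ have weight at least $4$.

(3) A piece $S$ of type $l$ satisfies $c_l(S)+r_i(S)+r_j(S)\le|S|+1$.

*Proof.* (1) The code $C_1C_2$ is connected. Hence so are its dual and its factors. The code $C_1'=(C_2C_3)^\perp$ contains $C_1$ and satisfies $C_1'C_2=C_1C_2$, so Lemma 3 gives $\dim C_1'\le k_1+1$. Since the levels sum to zero, $C_1'$ is invariant at level $\ell_1$. Its dimension is therefore a multiple of $d$, and $C_1'=C_1$. The same argument applies to $C_2$.

(2) A pair $\{x,y\}$ with $r_i=1$ would make $x-y$ a period of $A_i$. If $f\in C_l$ has support $S\neq\emptyset$, then $fC_i|_S$ is orthogonal to $C_j|_S$. So $r_i(S)+r_j(S)\le|S|$, which forces $|S|\ge4$.

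(3) Apply Lemma 3 to $(C_iC_j)|_S=C_l(S)^\perp$. ∎

We may therefore permute the three indices in what follows. Call a set *tight* for $C_i$ if $\lambda_i\le2$ on it. Put $m=3$ if $n=1$, and $m=d$ if $n\ge2$.

**Lemma 9 (Tight sets).** Fix one of the three codes and omit its index.

(1) A tight subgroup $K\ne0,V$ is a line, and $\lambda(K)=2$.

(2) $\lambda(S)\ge2$ whenever $2\le|S|\le N-2$.

(3) If $|S|\ge4$ and $r(S)=2$, then $S$ lies in a coset of a subgroup $K$ with $r(K)=2$.

(4) If some tight set has $m<|S|<N-m$, then some tight proper subgroup has order greater than $m$.

*Proof.* (1) Since $\lambda(K)\in\{1,2\}$, Lemma 4 shows that $K$ is isotropic. Then $\lambda(K)$ counts the syndrome spaces that are neither contained in $A$ nor orthogonal to it. An element of $K$ with the same eigenvalue on all of these is a period. So there are two such spaces, and the ratio of their characters is injective on $K$.

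(2) Take a smallest counterexample $S$. Then $3\le|S|<N/2$, by Lemma 8(2) and symmetry under complements. Suppose a translate $S'\ne S$ meets $S$. If $|S\cap S'|=1$, uncrossing makes $S\setminus S'$ or $S'\setminus S$ a smaller counterexample. Otherwise $S\cap S'$ is one, since $\lambda(S\cup S')\ge1$. Thus translates of $S$ are equal or disjoint, so $S$ is a coset. This contradicts (1).

(3) We may assume that $0\in S$ and that $S$ is maximal with $r(S)=2$. By Lemma 8(2), $S$ contains every set with $r=2$ that meets it in two points. Choose distinct nonzero $x,y,z\in S$. Any linear relation on $A$ among three Weyl operators has all coefficients nonzero.

Suppose $[y,z]=0$, and write $\mathsf w(z)=\alpha+\beta\mathsf w(y)$ on $A$. Project onto a joint eigenspace not orthogonal to $A$. The eigenvalue $\zeta$ of $\mathsf w(y)$ there satisfies $|\alpha+\beta\zeta|=1$. This has at most two solutions on the unit circle, so $r(\langle y\rangle)=2$.

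Suppose $[y,z]\ne0$, and write $\mathsf w(y)=\alpha+\beta\mathsf w(x)$ and $\mathsf w(z)=\alpha'+\beta'\mathsf w(x)$ on $A$. For a root of unity $\zeta$,
$$\mathsf w(z)\mathsf w(y)=(\alpha+\beta\zeta\mathsf w(x))(\alpha'+\beta'\mathsf w(x))\quad\text{on }A.$$
There is a similar formula for $\mathsf w(y)\mathsf w(z)$, with the same constant term $\alpha\alpha'$. The two products differ by a phase other than $1$. Hence a nonzero polynomial of degree at most two in $\mathsf w(x)$ annihilates $A$, and $r(\langle x\rangle)=2$.

In both cases $S$ contains a line $L$, and maximality gives $S+L=S$. For $u\in S$, both $S$ and $S+u$ contain $L+u$, so they coincide. Thus $S$ is a subgroup.

(4) Take a smallest such $S$, so that $|S|<N/2$. If $S$ is a coset, we are done. Otherwise some translate $S'\ne S$ meets $S$. By uncrossing and (2), $S\cap S'$ is tight, and so is one of the two differences. Minimality gives $|S|\le2m$.

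Call $v$ *popular* if $|S\cap(S+v)|\ge2$. Suppose first that the popular vectors generate a group of order greater than $m$. Let $K$ be generated by one nonzero popular vector if $n=1$, and by two independent ones if $n\ge2$. Then $|K|>m$ and $|S+K|\le2m|K|<N$.

Order the translates $S+v$, $v\in K$, so that each meets an earlier one in at least two points. By uncrossing and (2), their successive unions are tight. So $S+K$ is tight. Now take a smallest nonempty proper $K$-invariant tight set. By uncrossing, its translates are equal or disjoint, so it is a coset of a subgroup containing $K$.

Suppose instead that the popular vectors generate a group of order at most $m<|S|$. For each $x\in S$ there is then $y\in S$ with $S\cap(S+x-y)=\{x\}$. Uncrossing and (2) give $\lambda(S\setminus\{x\})=2=\lambda(S)$. Thus deleting $x$ lowers $r$ whenever it lowers $c$.

If $C(S)\ne0$ has support $S_1$, it follows that $r(S)\ge|S_1|$, so $c(S)\ge|S_1|-2$. This yields a nonzero word of weight at most $3$, contrary to Lemma 8(2). Hence $c(S)=0$ and $r(S)=2$, and (3) applies. ∎

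We say that *zero divisors occur* if two of the three codes contain nonzero words with disjoint supports. The next lemma turns zero divisors into tight sets.

**Lemma 10.** Let $S$ be a piece of type $3$, and suppose $C_1(S^c)\ne0$ has support $T$. Then $\lambda_2(T)=2$.

*Proof.* Put $G=C_1C_2$ and
$$\partial(Q)=\dim G(Q)-c_1(Q)-c_2(Q).$$
Since $\dim G(Q)=|Q|-r_3(Q)$ and $k_1+k_2+k_3=N$, Lemma 8(3) gives
$$\partial(S^c)=c_3(S)+r_1(S)+r_2(S)-|S|\le1.$$
Also $\partial(T)\le\partial(S^c)$. Indeed, $c_1(T)=c_1(S^c)$, and multiplication by a nowhere-zero word of $C_1$ embeds $C_2(S^c)|_{S^c\setminus T}$ in $G(S^c)|_{S^c\setminus T}$.

Let $T_1,\dots,T_h$ be the components of $C_1(S^c)$ on $T$. They are pieces of type $1$. Fix $j$, and put $P=T_j$, $Q=T_1\cup\dots\cup T_j$, and
$$\varepsilon=\dim G(Q)|_P-\dim G(P)\ge0,\qquad\delta=r_2(P)-\dim C_2(Q)|_P\ge0.$$
Lemma 8(3) gives $\dim G(P)\ge c_1(P)+r_2(P)-1$. Therefore
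$$\partial(Q)-\partial(Q\setminus P)=\dim G(Q)|_P-c_1(P)-\dim C_2(Q)|_P\ge\varepsilon+\delta-1.$$

If $\delta=0$, then $G(Q)|_P=G|_P$, so $\varepsilon=\lambda_3(P)$. If $\varepsilon=0$, then every $g\in C_2(Q)$ satisfies $(1_Pg)C_1\subset G$. Hence $1_Pg\in(C_1C_3)^\perp=C_2$, and $\delta=\lambda_2(P)$.

Both $P$ and $P^c$ have at least four points. So Lemma 9(2) gives $\varepsilon+\delta\ge2$ in every case. For $j=1$ we have $\varepsilon=0$. Summing over $j$,
$$1\ge\partial(T)\ge(\lambda_2(T_1)-1)+(h-1).$$
Thus $h=1$ and $\lambda_2(T)=2$. ∎

### C. Zero divisors give loops

**Proposition 11.** If zero divisors occur, then Theorem 7(2) holds with alternative (ii).

*Proof.* **Step 1: $n=1$.** Suppose $n\ge2$. By Lemma 9(1) and (4), every tight set or its complement has at most $d$ points. Lemma 10 then gives:

$(*)$ If $S$ is a piece of type $l$ with $|S|>d$, and $i\ne l$, then the support of $C_i(S^c)$ has at most $d$ points.

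Since zero divisors occur, some code, say $C_1$, has a nonzero word of weight at most $d$. Let $T_0$ be a union of translates of its support with $d<|T_0|\le2d$. By $(*)$, all minimal-support words of $C_3(T_0^c)$ have weight at most $d$.

The minimal-support words of $C_3$ of weight at most $d$ therefore span an invariant subcode of codimension at most $2d<d^n$. So they span $C_3$. Since $C_3$ is connected, we can join their supports one at a time to obtain a piece $S$ with $d<|S|\le2d$. As $4d^2<N$, some translate of $S$ avoids $T_0$. This contradicts $(*)$.

Hence $n=1$ and $a_1+a_2+a_3=d$. By Lemmas 10 and 9, $\lambda_i(L)=2$ for some index $i$ and some line $L$. After a symplectic Clifford unitary, $L=\{(p,0)\}$.

**Step 2: reduction to subsets of $\mathbb Z_d$.** Relabel vectors $\psi\in A_1$, $\phi\in A_2$, $\chi\in A_3$ by
$$f_1(sj)=\psi(j),\qquad f_2(tj)=\phi(j),\qquad f_3(-j)=\chi(j).$$
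Since $A_3$ annihilates $M$, formula (1) gives the symmetric identity
$$\sum_uf_1(x_1+\ell_1u)f_2(x_2+\ell_2u)f_3(x_3+\ell_3u)=0\quad\text{if }x_1+x_2+x_3=0.\tag{5}$$

Let $S_i^+$ be the union of the supports of the $f_i$, and let $S_i^-=\{x:1_x\in A_i\}$. Aperiodicity gives $|S_i^-|<a_i<|S_i^+|$. Call a zero-sum triple in $S_1^+\times S_2^+\times S_3^+$ a *solution*. Solutions exist by Cauchy–Davenport. By (5), none has $x_i\in S_i^-$.

Say $\lambda_1(L)=2$. Then $A_1$ is spanned by the $1_x$ with $x\in S_1^-$ and one vector $1_{p_1}+\alpha1_{q_1}$, where $\alpha\neq 0$. Write $q_1=p_1+\ell_1\kappa$, and let $\epsilon_i(x)\in A_i^*$ be evaluation at $x$. By (5),
$$\epsilon_2(x_2)\otimes\epsilon_3(x_3)=-\alpha\,\epsilon_2(x_2+\ell_2\kappa)\otimes\epsilon_3(x_3+\ell_3\kappa)\quad\text{if }p_1+x_2+x_3=0.$$
So adding $\kappa(\ell_1,\ell_2,\ell_3)$ matches the solutions with $x_1=p_1$ to those with $x_1=q_1$. Let $\nu\ge1$ be the number of each kind. For $i=2,3$, we obtain $\nu$ proportionalities between nonzero functionals $\epsilon_i(x)$ and $\epsilon_i(x+\ell_i\kappa)$, along distinct edges of a $d$-cycle.

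If $\nu=d$, then $a_2=a_3=1$ and $S_1^-=\emptyset$, which gives the impossible value $d=3$. Thus the edges form a forest, and
$$|S_i^+|\ge a_i+\nu\qquad(i=2,3).$$
If $S_1^-\ne\emptyset$, Cauchy–Davenport gives $(a_1-1)+|S_2^+|+|S_3^+|\le d+1$. Otherwise $a_1=1$, and the pigeonhole principle gives $|S_2^+|+|S_3^+|\le d+\nu$. Either way, $\nu=1$ and $|S_i^+|=a_i+1$.

There are thus exactly two solutions, $(p_i)$ and $(q_i)=(p_i+\ell_i\kappa)$. Each $A_i$ is the hyperplane in $\mathbb C^{S_i^+}$ defined by a proportionality between the values at $p_i$ and $q_i$. This description is again symmetric in the indices.

**Step 3: progressions.** Since $d\ge7$, we may assume $a_1\ge3$. The set $S_2^++S_3^+$ avoids $-S_1^-$, so
$$|S_2^++S_3^+|\le d-a_1+1=|S_2^+|+|S_3^+|-1\le d-2.$$
By Cauchy–Davenport and Vosper, $S_2^+$ and $S_3^+$ are progressions with a common difference $e$, and $-S_1^-$ is the complement of their sum.

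Only the two ends of that sum have a unique representation, so they are $-p_1$ and $-q_1$. After changing the sign of $e$ if necessary,
$$S_i^+=\{p_i,p_i+e,\dots,p_i+a_ie=q_i\}\qquad(i=1,2,3).$$
In particular $a_ie=\ell_i\kappa$ for all $i$, which gives (4). Undoing the relabeling and writing $e=stg$ gives (ii). ∎

### D. Absence of zero divisors gives an elliptic curve

We use the following standard facts about complex curves (see, e.g., [7], [15]).

- An irreducible nondegenerate curve in $\mathbb P^{k-1}$ has degree at least $k-1$, with equality only for rational normal curves. Two rational normal curves sharing $k+2$ points coincide.
- A general hyperplane meets an irreducible nondegenerate curve in distinct points, any $k-1$ of which are independent.
- Finite groups of odd order acting faithfully on $\mathbb P^1$ are cyclic. Automorphisms of prime order at least $5$ of a smooth genus-one curve are translations.

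**Proposition 12.** Suppose zero divisors do not occur. Then $n=1$, and $V$ can be identified with the $d$-torsion group of an elliptic curve $E$ so that the following holds. Up to a nowhere-zero factor, each $C_i$ consists of the values on $V$ of all sections of a line bundle of degree $k_i$.

*Proof.* Order the indices so that $k_3$ is largest. Then $k_3\ge17$ and $k_1,k_2\ge7$.

Let $0\ne f\in C_i$ have zero set $Z$, and let $\{i,j,l\}=\{1,2,3\}$. Since $C_l(Z)=0$, the set $Z$ imposes independent conditions on $C_iC_j$. The $k_j$-dimensional space $fC_j$ vanishes on $Z$. Hence
$$\text{a nonzero word of }C_i\text{ has at most }k_i\text{ zeros}.\tag{6}$$
Applying (6) to $C_3$ gives
$$\dim(C_1C_2)(Z^c)=k_1+k_2-|Z|\qquad\text{whenever }|Z|<k_1+k_2.\tag{7}$$

Write $D=C_2$ and $k=k_2$. Evaluation gives distinct points $\epsilon(x)\in\mathbb P(D^*)$, at most $k$ of which lie on any hyperplane. The group $V$ acts projectively, with $y$ taking $\epsilon(x)$ to $\epsilon(x+y)$.

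For a subspace $W\subset C_1$, let $\Sigma_W\subset\mathbb P(W^*)\times\mathbb P(D^*)$ consist of the pairs $(p,q)$ for which $p\otimes q$ factors through the multiplication $W\otimes D\to WD$. It contains the pair of evaluations at $x$ whenever $W$ does not vanish at $x$. Its fiber over $p$ is $\mathbb P\big((WD/(\ker p)D)^*\big)$.

**Step 1: every two-dimensional $P\subset C_1$ has $\dim PD\ge k+2$.**

By (6), $P$ has at most $k_1-1$ common zeros. Since there are no zero divisors, all fibers of $\Sigma_P$ have dimension $\dim PD-k-1$. As $\Sigma_P\ne\emptyset$, we need only exclude $\dim PD=k+1$.

In that case $\Sigma_P$ is defined by $k-1$ bilinear equations. Cramer's rule parametrizes its image in $\mathbb P(D^*)$ by binary forms of degree $k-1$. The image contains all but at most $k_1-1$ of the $\epsilon(x)$, so it is nondegenerate, and hence a rational normal curve. It shares at least $N-2(k_1-1)\ge k+2$ points with each translate, so it is invariant. Then $V$ acts faithfully on $\mathbb P^1$, which is impossible.

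By (7), it follows that any $k_1-1$ points impose independent conditions on $C_1$.

**Step 2: a plane curve.** Fix $Z$ with $|Z|=k_1-3$, and put $W=C_1(Z^c)$. By Step 1, $\dim W=3$, and the evaluations $\eta(x)\in\mathbb P(W^*)=\mathbb P^2$, $x\notin Z$, are defined and distinct. There are $k+k_3+3$ of them, and by (6) no four are collinear.

The space $WD$ strictly contains $(\ker\eta(x))D$. So Step 1 and (7) give $\dim WD=k+3$. By Step 1 again, $\Sigma_W$ is the graph of a morphism $\varphi:Y\to\mathbb P(D^*)$, where
$$Y=\{p\in\mathbb P^2:\dim(\ker p)D\le k+2\},\qquad\varphi(\eta(x))=\epsilon(x).$$

We claim $Y\ne\mathbb P^2$. Otherwise $\varphi$ identifies $D$ with a space of forms of some degree $e$ without a common zero, and $WD$ maps onto their products with linear forms. On the line defined by $0\ne f\in W$, these products span a space of dimension at most $\dim WD/fD=3$. Choose $g,g'\in D$ with coprime nonzero restrictions to this line. Then $lg=l'g'$ on the line, for linear forms $l,l'$ not both zero. This forces $e\le1$, so $k\le3$, a contradiction.

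Choose $J\subset Z^c$ such that $\epsilon(J)$ is a basis of $D^*$, and let $(g_j)_{j\in J}$ be the dual basis. For a triple $I\subset J$, let $D_I=\operatorname{span}\{g_j:j\in I\}$. By (7), the multiplication
$$\ker p\otimes D_I\longrightarrow(C_1C_2)\big((Z\cup(J\setminus I))^c\big)$$
is a map between six-dimensional spaces. The bundle with fibers $\ker p$ has determinant $\mathcal O(-1)$, so the determinant of this map is a cubic form $\Delta_I(p)$. It vanishes at $\eta(x)$ for $x\notin Z\cup J$, because there the image vanishes at $x$ while, by (7), the target does not.

Suppose all $\Delta_I$ vanish at $p$. Then the kernel of $\ker p\otimes D\to(\ker p)D$ contains a nonzero vector supported on any prescribed triple in $J$. Order $J$. All but at most two indices occur as the last nonzero index of a kernel vector. The kernel therefore has dimension at least $k-2$, and $p\in Y$. In particular, some $\Delta_I$ is not identically zero.

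By (6), $J$ can be chosen to avoid any ten given points. Thus any ten of the $\eta(x)$ lie on a cubic. The space of cubic forms has dimension ten, so all the $\eta(x)$ lie on one cubic. Since no four are collinear, this cubic has an irreducible component $E_Z$ of degree $2$ or $3$ containing all but at most three of them. It contains all of them if its degree is $3$.

By Bézout's theorem, $E_Z$ is uniquely determined. Each $\Delta_I$ vanishes at $k_3>9$ or more points of $E_Z$, and hence on $E_Z$. Therefore $E_Z\subset Y$.

**Step 3: $\varphi$ maps $E_Z$ birationally onto a curve $F_Z$ of degree $e\le k$.**

The image contains more than $k$ of the $\epsilon(x)$, so it is a nondegenerate curve. A general $g\in D$ cuts it in points $q_1,\dots,q_e$, any $k-1$ of which are independent. The tensors $p\otimes q_\nu$ with $p\in E_Z$ and $\varphi(p)=q_\nu$ are functionals on $WD/gW$, which has dimension $k$.

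If $\varphi$ were not birational on $E_Z$, we would get $2(k-1)>k$ independent such tensors.

If $e>k$, some $h\le k+1$ tensors $p_\nu\otimes q_\nu$ satisfy a relation with all coefficients nonzero. By Sylvester's rank inequality,
$$\operatorname{rank}\{p_\nu\}+\min\{h,k-1\}\le h.$$
So $h\ge k\ge7$ and the $p_\nu$ are collinear. This is impossible on $E_Z$.

**Step 4: $F_Z$ does not depend on $Z$.**

It suffices to compare $Z,Z'$ with $|Z\cup Z'|=k_1-2$. Put $P=C_1((Z\cup Z')^c)$. By Step 1 and (7), $\dim P=2$ and $\dim PD=k+2$. So $\Sigma_P$ is a $\mathbb P^1$-bundle over $\mathbb P^1$, cut out by $k-2$ bilinear equations. Its divisor classes are generated by the fiber $\mathsf f$ and the hyperplane class $\mathsf h$ of $\mathbb P(D^*)$, with
$$\mathsf f^2=0,\qquad\mathsf f\cdot\mathsf h=1,\qquad\mathsf h^2=k-2.$$

The map $p\mapsto(p|_P,\varphi(p))$ takes $E_Z$ birationally onto a curve in $\Sigma_P$ of $\mathsf h$-degree $e\le k$. Its $\mathsf f$-degree $\mu$ is $1$ or $2$, since we project either a conic, or a cubic from one of its points. Define $e',\mu'$ likewise for $Z'$. The two curves have intersection number
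$$\mu e'+\mu'e-\mu\mu'(k-2)\le k+4.$$
They share at least $N-(k_1-2)-6=k+k_3-4>k+4$ points, so they coincide.

**Step 5: genus one.** Translation by $y$ takes $F_Z$ to $F_{Z+y}$. Thus $E:=F_Z$ is invariant and contains every $\epsilon(x)$. Its normalization has genus at most one and carries a faithful action of $V$. So the genus is one and $V$ acts by translations. It follows that $n=1$. Taking $\epsilon(0)$ as origin, $\epsilon$ identifies $V$ with the $d$-torsion.

By Riemann–Roch and Step 3, $D$ is a complete linear series of degree $k$. In particular $E$ is smooth.

The same argument gives a smooth elliptic curve $E'\subset\mathbb P(C_1^*)$ of degree $k_1$. Projection from $Z$ maps $E'$ isomorphically onto a plane cubic through all the $\eta(x)$, which must be $E_Z$. Hence $\varphi$ gives an isomorphism $E'\to E$ matching the points labeled $x$ for $x\notin Z$. Such an isomorphism is affine, so the matched labels form a coset in $V$. This coset has more than $d$ points, so it is $V$.

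Thus $C_1,C_2$ come from line bundles $\mathcal L_1,\mathcal L_2$ on the same curve. By dimension, $C_1C_2$ comes from all sections of $\mathcal L_1\mathcal L_2$. By the residue theorem and a dimension count, its dual $C_3$ comes from $\mathcal O(V)\mathcal L_1^{-1}\mathcal L_2^{-1}$, which has degree $k_3$. ∎

**Proposition 13.** If zero divisors do not occur, then Theorem 7(2) holds with alternative (i).

*Proof.* Restore the original indices. We have $n=1$ and $a+b=d-a_3<d$.

Every point of order $d$ on $\mathbb C/\Lambda$ is a primitive lattice vector divided by $d$. We can therefore write $E=\mathbb C/(\mathbb Z+d\tau\mathbb Z)$, with $(0,-1)\in V$ corresponding to $1/d$ and $(\kappa,0)$ corresponding to $\tau$ for some $\kappa\ne0$.

Proposition 12 identifies $C_1$ with a space $\Theta_{ad}(d\tau,\cdot)$. This space is preserved by
$$\Phi_1\theta(z)=\theta(z+1/d),\qquad\Phi_2\theta(z)=\mathbf e(az+\gamma)\,\theta(z+\tau),$$
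which satisfy $\Phi_1\Phi_2=\omega^a\Phi_2\Phi_1$.

On $C_1$, these operators differ from $R_{(0,-1)}$ and $R_{(\kappa,0)}$ by multiplication operators. The latter are constant because $C_1$ is connected. Comparing $d$-th powers gives $R_{(0,-1)}=\omega^j\Phi_1$ for some integer $j$. We choose $\gamma$ so that $R_{(\kappa,0)}=\Phi_2$.

The commutation relations now give $a\equiv-\kappa s^2$. Likewise $b\equiv-\kappa t^2$, and (4) follows.

For $\psi\in A$, the word $f(x)=\langle0|w(sx)|\psi\rangle$ is fixed by $R_{(\kappa,0)}$. The corresponding function $\theta$ therefore lies in $\Theta_a(\tau,\gamma)$. Up to a fixed nonzero constant,
$$\psi(su)=f(0,-u)=(R_{(0,-1)}^uf)(0)=\omega^{ju}\theta(u/d).$$
Since $\mathbf e(jz)\theta(z)\in\Theta_a(\tau,\gamma-j\tau)$, we get $A\subset\mathsf T_a(\tau,\gamma-j\tau;s)$, with equality by dimension. The same argument applies to $B$, with the same $\tau$. ∎

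Propositions 11 and 13 complete the proof of Theorem 7.

### E. Magic states of minimal doubling

**Corollary 14 (Schmidt rank two).** Let $\psi,\phi$ be pure nonstabilizer states of $n$ qudits.

(1) The Schmidt rank of $U_{s,t}(\psi\otimes\phi)$ is at least $2$. It equals $2$ if and only if $s^2\equiv t^2$ and, after a common symplectic Clifford unitary,
$$\psi=|i\rangle\otimes\psi',\qquad\phi=|j\rangle\otimes\phi',\qquad i,j\in\mathbb Z_d^{n-1},$$
where $\psi',\phi'$ span a pair from Theorem 7(2) with $a=b=1$.

(2) $\delta_{q,0}[\psi]=2$ if and only if $s^2\equiv t^2$ and $\psi$ is Clifford equivalent to $|0\rangle^{\otimes(n-1)}\otimes\psi'$, where
$$\psi'\propto|0\rangle+\alpha|1\rangle\qquad\text{or}\qquad\psi'\propto\sum_{u\in\mathbb Z}\exp\big(-\beta(u-u_0)^2\big)\,|u\bmod d\rangle,$$
with $\alpha\ne0$, $\operatorname{Re}\beta>0$, and $u_0\in\mathbb C$.

*Proof.* (1) The Schmidt rank is $\dim M$. Suppose it is at most $2$, and put $H=\operatorname{Per}(M)$.

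If $H^\perp$ were isotropic, its syndrome spaces would be one-dimensional, since $d>2$. A nonstabilizer state overlaps at least two of them, so Theorem 5(2) would give $\dim M\ge3$.

Hence Theorem 5(1) applies. It gives $\dim M=2$ and shows that $\psi,\phi$ are joint eigenvectors of $w(H)$. So $H$ is isotropic, and a symplectic Clifford unitary takes $w(H)$ to the diagonal Weyl operators on an initial block of qudits. Both inputs are basis states on that block. On the remaining qudits, the output support is two-dimensional and aperiodic. Theorem 7 now gives the stated form, and also the converse.

(2) The space $\Theta_1(\tau,z_0+\tau/2)$ is spanned by $\sum_{m\in\mathbb Z}\mathbf e\big(-(z+z_0+m)^2/(2\tau)\big)$. Its samples are the displayed wrapped Gaussians, so (1) gives necessity.

Conversely, let $t=\pm s$. The reflection $z\mapsto-z$ takes $\Theta_1(\tau,\gamma)$ to $\Theta_1(\tau,\tau-\gamma)$, and $\mathsf L_1(0,\alpha;1)=\mathsf L_1(1,1/\alpha;-1)$. So, after a Clifford rescaling of the basis labels, $(\psi',\psi')$ is a pair from Theorem 7(2). Finally, $\delta_{q,0}$ is Clifford invariant. ∎

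## V. Conclusion

We have classified the pairs of qudit states whose convolution has aperiodic support of the smallest dimension allowed by Theorem 5. Their ranks are tied to the beam splitter by (4), and their supports are theta spaces or loops. Three questions remain open.

(1) For $n\ge2$, what are all the equality cases in Theorem 5(1) when $M$ has a nonzero period? We have treated only pure nonstabilizer inputs.

(2) When (4) fails, how far above $a+b$ is the least rank of an output with aperiodic support?

(3) Our results concern Rényi order zero. Do wrapped Gaussians have a comparable extremal property for the von Neumann doubling constant?
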